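\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nT}[1]{\|#1\|_T}

\title{\textbf{RAMPART: RAndomized Multilevel PAth coRrecTion\\
for Optimal Root-Finding Beyond Co-Hypomonotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The randomized midpoint method RAMPAGE+ of Luo et al.\ reduces the squared residual of an $L$-Lipschitz, $\rho$-co-hypomonotone operator at the rate $\mathcal O(1/k)$ when $\rho L$ is small. Anchored methods reach $\mathcal O(1/k^2)$, but they too rely on co-hypomonotonicity. We show that the optimal rate survives under a much weaker condition. Suppose that the cosine of the angle between an increment of the operator and the corresponding displacement is at least $-\delta(r)>-1$, where $Lr$ is the ratio of their lengths. Co-hypomonotonicity is the linear case $\delta(r)=\rho Lr$. Our method, RAMPART, attains a dimension-free $\mathcal O(1/k^2)$ squared residual after $k$ evaluations whenever $\int_0^1\delta(r)\log(e/\delta(r))\,dr/r<\infty$. This covers operators that satisfy no weak Minty condition. Conversely, if $\delta$ is mildly regular and $\int_0^1\delta(r)\,dr/r=\infty$, then no randomized algorithm attains this rate. In particular, for $\delta(r)=(2+\log(1/r))^{-q}$ the rate $\mathcal O(1/k^2)$ is attainable if and only if $q>1$. The method samples its own path at many time scales to correct the drift caused by non-monotonicity, and its guarantee holds for every realization.
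\end{abstract}

\section{Introduction}
Adversarial training, robust learning and equilibrium computation in games all lead to equations $F(\theta)=0$ in which $F:\R^p\to\R^p$ is not a gradient and often is not monotone. Since $p$ is large, one wants methods that only evaluate $F$ and whose guarantees do not depend on $p$. This paper asks how far $F$ can be from monotone before the best such guarantee deteriorates.

\subsection{Motivation}\label{sec:motivation}
Luo, Sahin, Upadhyay, Sharif and Hashemi \cite{rampage} replace the extrapolated point of Extragradient \cite{korpelevich} by random points of a segment. Their main root-finding guarantees \cite[Theorems 1 and 2]{rampage} give $\min_{l\le k}\|F(\theta_l)\|^2=\mathcal O(1/k)$ for $L$-Lipschitz operators that are co-coercive or, more generally, $\rho$-co-hypomonotone:
\begin{equation}\label{eq:cohypo}
\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge-\rho\|F(\theta)-F(\theta')\|^2 .
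\end{equation}
Their step size condition forces $\rho L<1/10$. Stronger results are known for other methods. Lee and Kim \cite{leekim} obtain $\mathcal O(1/k^2)$ for $\rho L<1/2$, and Alacaoglu, Kim and Wright \cite{akw} obtain it up to logarithms for $\rho L<1$. This rate is optimal already for monotone operators \cite{yoonryu}, so we turn to the hypothesis \eqref{eq:cohypo} itself.

Call $r=\|F(\theta)-F(\theta')\|/(L\|\theta-\theta'\|)$ the \emph{gain} of a pair of points. Then \eqref{eq:cohypo} says that the cosine of the angle between the two increments is at least $-\rho Lr$. In directions where $F$ varies slowly, the failure of monotonicity must therefore vanish \emph{linearly} in the gain. We show that logarithmic decay is enough.

\medskip\noindent\textbf{A Slow Spiral as Motivating Example:}
On $\C=\R^2$, let $F(0)=0$ and
\begin{equation}\label{eq:spiral}
F(\theta)=\big(\mathrm i f^2-f^3\big)\theta,\qquad f=\frac1{200+\max\{0,\log(1/|\theta|)\}} .
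\end{equation}
For this Lipschitz field the cosine is at least $-\sqrt r/2$. However, \eqref{eq:cohypo} fails for every $\rho$, even when $\theta'$ is the unique zero; see Appendix \ref{app:spiral}. Neither the results above nor those based on the weak Minty condition \cite{ddj} apply to it. Ours give the rate $\mathcal O(1/k^2)$ for all Lipschitz fields that have a zero and obey this cosine bound, in every dimension.

\subsection{Proposed Idea}
We follow the flow of a regularized version of $F$, giving recent operator values slightly more weight than old ones. The extra weights damp oscillations at each dyadic time scale. Their sum must stay bounded, or the method loses its speed. With so little damping, fast oscillations may become large. For a non-monotone operator they then bias the average velocity, and the bias accumulates over long times.

To remove it we use the principle of \cite{rampage} that a uniformly sampled piece of a path estimates the path average without bias. We sample a few short pieces of each long block of the trajectory. For each piece we compute a nearby point at which the operator almost equals its average over the piece. The small discrepancy is added to the velocity during the next block. At long time scales the trajectory then behaves as if it were driven by the operator values at these new points, from which the fast oscillations have been averaged out. We repeat the correction on a hierarchy of block lengths. Sampling keeps the cost of the whole hierarchy proportional to the number of steps.

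\subsection{Theoretical Contributions}
Let $-\delta(r)$ be the lower bound on the cosine at gain $r$.
\begin{itemize}[leftmargin=*]
\item \textbf{Root-Finding Problems:} Theorem \ref{thm:main} bounds the residual of RAMPART for every nondecreasing $\delta<1$. The squared residual is $\mathcal O(1/k^2)$, with no logarithmic factor, whenever $\int_0^1\delta\log(e/\delta)\,dr/r<\infty$. This improves both the rate and the hypothesis of \cite[Theorems 1 and 2]{rampage}. For equations, it also strictly enlarges the classes treated in \cite{leekim,akw}.
\item \textbf{Lower Bound:} Theorem \ref{thm:lower} gives a lower bound of the same form, with $\delta$ in place of $\delta\log(e/\delta)$, for all randomized algorithms.
\item \textbf{A Sharp Threshold:} For $\delta(r)=(2+\log(1/r))^{-q}$, the rate of the monotone case is attainable exactly when $q>1$.
\end{itemize}

\section{Preliminaries and Problem Formulation}
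\noindent\textbf{Root-Finding Problems:}
We assume that $F$ has a zero $\theta^*$. Starting from $\theta_0$, we seek a point with small residual $\|F(\theta)\|$, and we count exact evaluations of $F$. Earlier work, and the origin of the tools we use, is discussed in Appendix \ref{app:related}.

A \emph{modulus} is a nondecreasing function $\delta:[0,1]\to[0,1)$.

\begin{assumption}\label{ass:main}
The operator $F:\R^p\to\R^p$ is $L$-Lipschitz and, for a modulus $\delta$ and all $\theta\ne\theta'$,
\[
\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\ge
-\delta\!\left(\frac{\|F(\theta)-F(\theta')\|}{L\|\theta-\theta'\|}\right)\|F(\theta)-F(\theta')\|\,\|\theta-\theta'\| .
\]
\end{assumption}
Monotone operators, and hence co-coercive ones, have $\delta=0$. Condition \eqref{eq:cohypo} with $\rho L<1$ is the case $\delta(r)=\rho Lr$. We write
\[
\kappa=(1-\delta(1)^2)^{-1/2},\qquad \omega(r)=\delta(r)\log\frac e{\delta(r)},
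\]
with $\omega(r)=0$ if $\delta(r)=0$. The function $\omega$ is nondecreasing, and $\delta\le\omega\le1$.

\medskip\noindent\textbf{Regularized Problems:}
In the constructions and proofs we divide $F$ by $L$, so that $L=1$. Let $\mathcal G_\mu$ be the set of operators $G(x)=F(x)+\mu x-y$ with $y\in\R^p$. For two points $x,x'$, write $\Delta x=x-x'$, $\Delta G=G(x)-G(x')$, and so on. Since $a^2+b^2-2\delta(1)ab\ge\kappa^{-2}\max\{a,b\}^2$ for $a,b\ge0$, every $G\in\mathcal G_\mu$ with $\mu>0$ satisfies
\begin{equation}\label{eq:inverse}
\max\{\|\Delta F\|,\ \mu\|\Delta x\|\}\le\kappa\|\Delta G\| .
\end{equation}

A \emph{$\lambda$-solver} takes a point $x$ and a positive multiple $G$ of an operator in $\mathcal G_\mu$, for any $\mu\ge1/\lambda$, and returns $x'$ with $\|G(x')\|\le\frac12\|G(x)\|$. Its \emph{cost} is an upper bound on its number of evaluations of $F$, including those at $x$ and $x'$.

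\begin{lemma}\label{lem:double}
There is a $\frac12$-solver of cost $2$. A $\lambda$-solver of cost $Q$ yields a $2\lambda$-solver of cost $2^{\lceil5\kappa\rceil}Q$.
\end{lemma}
Appendix \ref{app:double} gives the short proof. The optimal rate requires $\lambda$-solvers of cost $\mathcal O(\lambda)$, so we can afford this lemma only a bounded number of times.

\section{RAMPART and Its Analyses}\label{sec:method}
\subsection{The Multilevel Solver}\label{sec:solver}
Given a $2\lambda$-solver and a power of two $N\ge1$, we construct a $\lambda N$-solver by recursion on $N$. The construction uses a small constant $\chi$, a small power of two $\sigma_0$ and a large power of two $C_1$. They depend only on $\kappa$ and are fixed in Appendix \ref{app:prop}.

\medskip\noindent\textbf{Scales and Weights:}
Put $\sigma_j=\sigma_04^{-\lceil\log_2(j+1)\rceil}$, $T_{-1}=\sigma_0$ and $T_0=D_0=1$. For $j\ge1$, put
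\[
(D_j,\ S_j,\ U_j,\ \Lambda_j,\ T_j)=T_{j-1}\cdot(\sigma_j^{-1},\ \sigma_j^{-2},\ \sigma_j^{-3},\ \sigma_j^{-5},\ \sigma_j^{-9}).
\]
Let $J$ be the largest index with $T_J\le N$. For $j\ge0$, let
\[
W_j=\log_2(D_{j+2}/D_j),\qquad \varepsilon_j=\sigma_j+\delta\big(1/(\lambda T_{j-1})\big).
\]
We use the construction only when
\begin{equation}\label{eq:budget}
\lambda\sigma_0\ge1\qquad\text{and}\qquad\sum_{j=0}^J\varepsilon_jW_j^2\le\chi .
\end{equation}
For powers of two $\tau$ with $1\le\tau<N$, and for integers $i\ge0$, define
\begin{equation}\label{eq:weights}
a_\tau=\frac1{12}\Big(\frac\tau N\Big)^{1/4}+\frac1{2\chi}\sum_{j\le J:\ D_j\le\tau<D_{j+2}}\varepsilon_jW_j,
\qquad b_i=1+\sum_\tau a_\tau\Big(1-\frac i\tau\Big)_+ .
\end{equation}
By \eqref{eq:budget}, $\sum_\tau a_\tau\le1$. Thus $b_i$ decreases from $b_0\le2$ to $1$.

\medskip\noindent\textbf{The Path:}
Let $x_0$ and $G\in\mathcal G_\mu$, with $\mu\ge1/(\lambda N)$, be the input. Put $H=\lambda G$ and $T=C_1N$. For $t=1,\dots,T$ we compute
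\begin{equation}\label{eq:rampart}\tag{RAMPART}
x_t=x_0-\sum_{i=0}^{t-1}b_iv_{t-i}+e_t,\qquad v_t=H(x_t)+\sum_{j=1}^Jc_t^j .
\end{equation}
The corrections $c^j_t$, defined below, are known before step $t$. With $e_t=0$, the update would be an equation $x_t+b_0H(x_t)-y_t=0$ with $y_t$ known. We apply the $2\lambda$-solver to this equation $\log_2(1/\sigma_0)$ times, starting from $x_{t-1}$. The result is $x_t$, and $e_t$ is the remaining residual.

\medskip\noindent\textbf{The Corrections:}
A \emph{block of level $j$} is one of the consecutive intervals of length $T_j$ that partition $\{1,\dots,T\}$. When a block ends, it receives a finite list of points, called its \emph{cloud}; lower levels are processed first. The cloud of the level-$0$ block $\{t\}$ is the point $x_t$.

Let $B$ be a block of level $j$, where $1\le j\le J$. Split it into consecutive pieces $I$ of length $S_j$. Let $x_I$ and $x_B$ be the means of $x_t$ over $I$ and $B$. With $\E_z$ denoting the average over the points $z$ of the level-$(j-1)$ clouds in $I$, set
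\[
g_I=\E_zH(z),\qquad m_I^2=\E_z\big[\|H(z)\|^2+U_j^{-2}\|z-x_I\|^2\big].
\]
\begin{enumerate}[leftmargin=*]
\item Draw $\sigma_j^{-2}$ pieces independently and uniformly. Write $\hat\E$ for the sample mean and $\E_I$ for the mean over all pieces of $B$. Redraw the sample until
\begin{equation}\label{eq:tests}
\begin{aligned}
\|\hat\E g_I-\E_Ig_I\|^2&\le5\sigma_j^2\,\E_Im_I^2,&\qquad \hat\E\|g_I\|^2&\le5\,\E_I\|g_I\|^2,\\
\hat\E m_I^2&\le5\,\E_Im_I^2,& \hat\E\|x_I-x_B\|^2&\le5\,\E_I\|x_I-x_B\|^2 .
\end{aligned}
\end{equation}
By Markov's inequality each test fails with probability at most $1/5$, so a draw succeeds with probability at least $1/5$. Redrawing needs no evaluation of $F$.
\item For each sampled $I$, apply the $\lambda\Lambda_j$-solver $\log_2(1/\sigma_j)$ times to
\begin{equation}\label{eq:project}
q\mapsto H(q)+(q-x_I)/\Lambda_j-g_I .
\end{equation}
Start from the point of the level-$(j-1)$ clouds in $I$ at which this operator has the least norm. The solver is available because $\Lambda_j<N$. The resulting points $q_I$ form the cloud of $B$.
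\item On the level-$j$ block following $B$, set $c_t^j=\hat\E H(q_I)-\E_Ig_I$. On the first block, $c_t^j=0$.
\end{enumerate}
The solver returns a point that minimizes $\|H\|$ over all clouds of all levels.

\begin{proposition}\label{prop:main}
There are $c_0\in(0,1]$ and $C_0\ge1$, depending only on $\kappa$, with the following property. If $m,n\ge0$ are integers and $\sum_{i=m}^{m+n}\omega(2^{-i})\le c_0$, then a $2^m$-solver of cost $Q$ yields a $2^{m+n}$-solver of cost $C_02^nQ$.
\end{proposition}
We prove this in Appendix \ref{app:prop}. The loss $C_0$ is paid once, however many scales are crossed.

\subsection{Root-Finding Problems}
The full method starts from $\theta_0$ and proceeds in stages. Stage $i\ge1$ obtains $\theta_i$ from $\theta_{i-1}$ by applying a $2^i$-solver $\lceil\log_2(3\kappa)\rceil$ times to
\[
G_i(\theta)=F(\theta)+2^{-i}(\theta-\theta_0).
\]
These solvers are assembled from Lemma \ref{lem:double} and Proposition \ref{prop:main}, as specified in Appendix \ref{app:main}. Let $\hat\theta_k$ be the last $\theta_i$ completed within $k$ evaluations. The method uses $L$ and $\delta$, but neither $k$ nor the distance to a solution.

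\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold and let $F(\theta^*)=0$. There is a constant $C$, depending only on $\delta(1)$, such that for every $k\ge1$ and every realization of the accepted samples,
\[
\|F(\hat\theta_k)\|\le\frac{CL\|\theta_0-\theta^*\|}{k}\,
\exp\left(C\int_{1/k}^1\delta(r)\log\frac e{\delta(r)}\,\frac{dr}r\right).
\]
\end{theorem}
The proof is in Appendix \ref{app:main}. When the integral converges we obtain the optimal rate.

\begin{corollary}\label{cor:optimal}
If in addition $\int_0^1\omega(r)\,dr/r<\infty$, then
\[
\|F(\hat\theta_k)\|^2\le C_\delta\,\frac{L^2\|\theta_0-\theta^*\|^2}{k^2},
\]
where $C_\delta$ depends only on $\delta$. This applies to $\delta(r)=\bar\delta r^\nu$ for all $\bar\delta\in[0,1)$ and $\nu>0$, and to $\delta(r)=(2+\log(1/r))^{-q}$ for all $q>1$.
\end{corollary}
The single exponent $\nu=1$ already contains the co-coercive and co-hypomonotone settings of \cite{rampage}. The spiral \eqref{eq:spiral} has $\nu=1/2$.

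\subsection{A Lower Bound and the Threshold}
The integral in Theorem \ref{thm:main} cannot be avoided, except possibly for its logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\delta$ be a modulus such that $\delta(r)/\sqrt r$ is nonincreasing, and let $L,R>0$ and $k\ge1$. Then there is a dimension $p$ such that, for every randomized algorithm on $\R^p$ that makes at most $k$ evaluations, some affine $F$ satisfies Assumption \ref{ass:main}, has a zero at distance $R$ from $\theta_0$, and forces the output $\hat\theta$ to obey
\[
\|F(\hat\theta)\|\ge\frac{cLR}{k}\,\exp\left(c\int_{1/k}^1\delta(r)\,\frac{dr}r\right)
\]
with probability at least $3/4$.
\end{theorem}
Appendix \ref{app:lower} contains the proof. The case $\delta=0$ shows that the dependence on $k$ in Corollary \ref{cor:optimal} is optimal for every modulus it covers. For $0<q\le1$, the modulus $(2+\log(1/r))^{-q}$ meets the regularity condition of Theorem \ref{thm:lower} and its integral diverges. Evaluating the integrals in the two theorems gives the following.

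\begin{corollary}\label{cor:threshold}
Let $\delta(r)=(2+\log(1/r))^{-q}$ with $q>0$, and let $\|\theta_0-\theta^*\|\le R$. A dimension-free guarantee $\|F(\hat\theta)\|^2=\mathcal O(L^2R^2/k^2)$ is attainable if and only if $q>1$. For $q<1$, the optimal worst-case residual is $(LR/k)\exp\big((\log k)^{1-q+o(1)}\big)$.
\end{corollary}

\begin{remark}
These are results on oracle complexity. The constants are very large, and we make no claim about practical speed. For co-hypomonotone operators, \cite{leekim,akw} have much better constants, and the dependence on $1/(1-\rho L)$ in \cite{akw} is polynomial. Our gain is in the class of operators. We do not treat the constrained, stochastic or generalized Lipschitz settings of \cite{rampage}.
\end{remark}

\section{Conclusion}
The optimal rate for monotone equations persists when the angular defect of the operator vanishes only logarithmically with its gain, whereas co-hypomonotonicity asks for linear decay. The method that achieves this combines weak damping with sampled path corrections at many time scales. For powers of the logarithm we have located the threshold exactly. For general moduli, our sufficient and necessary conditions differ by the factor $\log(e/\delta)$ inside the integral, and we do not know whether this factor is needed.

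\appendix
\section{Related Work}\label{app:related}
\noindent\textbf{Accelerated Root-Finding:}
Halpern iteration and anchoring give near-optimal and optimal residual bounds for monotone equations \cite{diak,yoonryu}. The closest predecessors of Theorem \ref{thm:main} are their extensions \cite{leekim,akw} to co-hypomonotone operators. The second of these uses inexact resolvents, as we do, and also covers inclusions. Making a residual small through regularized problems is a standard device \cite{nest}.

\medskip\noindent\textbf{Beyond Monotonicity and Lipschitzness:}
The weak Minty condition \cite{ddj} imposes \eqref{eq:cohypo} only at a solution. It is incomparable with Assumption \ref{ass:main}, and the squared residual bounds under it in \cite{ddj,akw} are of order $1/k$, up to logarithms. Recent work treats stochastic co-hypomonotone inclusions \cite{longtails} and monotone $(L_0,L_1)$-Lipschitz operators \cite{everest}. Describing an operator by gains and angles is the idea of the scaled relative graph \cite{srg}, and \cite{quan} studies this graph under a constant angle bound. We know of no earlier optimal-rate guarantee for a modulus that vanishes more slowly than linearly.

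\medskip\noindent\textbf{Tools for the Upper Bound:}
Besides the path sampling of \cite{rampage}, we use three known ideas. Replacing an average by a small sample is Maurey's empirical method \cite{pisier}. For monotone operators, averages of graph points lie near the graph, by the transportation formula and the Br{\o}ndsted--Rockafellar property of enlargements \cite{bss}; Lemma \ref{lem:cloud} adapts this fact. Summing inequalities between time shifts of a trajectory comes from multiplier theory in control \cite{zf,lrp}.

\medskip\noindent\textbf{Tools for the Lower Bound:}
Lower bounds through polynomials and conformal maps are classical \cite{nem,dtt}. They have been used for games \cite{azizian} and for inexact gradients \cite{vasin}. Integral conditions of Dini type are familiar from the boundary theory of conformal maps \cite{pomm}. Our treatment of randomized algorithms follows the idea of the block Krylov reduction in \cite{chewi}.

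\section{Details of the Spiral Example in Section \ref{sec:motivation}}\label{app:spiral}
As a function of $\varrho=|\theta|$, the factor $f$ is nondecreasing, with $0\le\varrho f'\le f^2$ and $f(\varrho/2)\ge0.99f(\varrho)$. For $|\theta|\notin\{0,1\}$, the Jacobian of $F$ differs from multiplication by $\mathrm if^2$ by at most $3f^3+3f^4\le4f^3$ in norm. Hence $F$ is $L$-Lipschitz with $L=2/200^2$.

Let $f_*$ be the maximum of $f$ on the segment from $\theta'$ to $\theta$. On at least a quarter of the segment, the distance to the origin is at least half its maximum. The mean of $f^2$ on the segment is therefore at least $f_*^2/5$. Integrating the Jacobian gives
\[
|\Delta F|\ge\tfrac16f_*^2|\Delta\theta|,\qquad
-\langle\Delta F,\Delta\theta\rangle\le4f_*^3|\Delta\theta|^2\le24f_*|\Delta F||\Delta\theta| .
\]
The first inequality says that $f_*\le\sqrt{6Lr}$, so $24f_*\le\sqrt r/2$. On the other hand, $-\langle F(\theta),\theta\rangle/|F(\theta)|^2\ge1/(2f)$, which is unbounded as $\theta\to0$.

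\section{Proofs of the Upper Bounds}
\subsection{Proof of Lemma \ref{lem:double}}\label{app:double}
\begin{proof}
If $G\in\mathcal G_\mu$ with $\mu\ge2$, then $x'=x-G(x)/\mu$ satisfies $\|G(x')\|=\|F(x')-F(x)\|\le\|G(x)\|/2$.

Next, suppose that a $\lambda$-solver is given, and let $G\in\mathcal G_\mu$ with $1-\frac1{5\kappa}\le\lambda\mu<1$. Apply the solver twice, starting from $x$, to $G'(z)=G(z)+(1/\lambda-\mu)(z-x)$. The result $x'$ satisfies $\|G'(x')\|\le\frac14\|G(x)\|$. By \eqref{eq:inverse}, $\|x'-x\|/\lambda\le\frac{5\kappa}4\|G(x)\|$. Hence
\[
\|G(x')\|\le\|G'(x')\|+\frac{\|x'-x\|}{5\kappa\lambda}\le\frac12\|G(x)\| .
\]
Doubling the cost thus multiplies $\lambda$ by $(1-\frac1{5\kappa})^{-1}$. Doing so $\lceil5\kappa\rceil$ times multiplies it by more than $2$.
\end{proof}

\subsection{Auxiliary Lemmas}
Throughout this subsection and the next, we use the notation of Section \ref{sec:solver} and translate coordinates so that $x_0=0$. Sequences are indexed by $1\le t\le T$ and are extended by zero to $t\le0$. For $K\le T$, put $\langle u,u'\rangle_K=\sum_{t=1}^K\langle u_t,u'_t\rangle$ and $\|u\|_K^2=\langle u,u\rangle_K$. Define
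\[
(\Delta_\tau u)_t=u_t-u_{t-\tau},\qquad(\Sigma u)_t=\sum_{l\le t}u_l,\qquad
A_\tau=\frac1\tau\Delta_\tau\Sigma,\qquad(b*u)_t=\sum_{i\ge0}b_iu_{t-i}.
\]
These operations commute, and $A_\tau$ averages the last $\tau$ entries. For $S$ dividing $T$, let $P_S$ replace a sequence by its means on the consecutive intervals of length $S$. Neither $A_\tau$ nor $P_S$ increases $\nT\cdot$.

\begin{lemma}\label{lem:seq}
Assume \eqref{eq:budget}. For every sequence $u$, every $S$ dividing $T$, and all positive integers $\tau$, $K\le T$ and $D\le S$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\nT{b*u}\le3\nT{\Sigma u}$ and $\tau\nT{A_\tau u}\le\nT{\Delta_\tau(b*u)}\le3\tau\nT u$.
\item $\langle u,b*u\rangle_K\ge\frac12\|(\Sigma u)_K\|^2+\frac12\sum_{\tau'}a_{\tau'}\tau'\|A_{\tau'}u\|_K^2$, where $\tau'$ ranges as in \eqref{eq:weights}.
\item $\nT{A_\tau u}^2-\nT{A_{2\tau}u}^2=\frac14\nT{A_\tau\Delta_\tau u}^2+\frac12\sum_{T-\tau<t\le T}\|(A_\tau u)_t\|^2$.
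\item $\nT{P_Su}\le\nT{A_Du}+2\sqrt{D/S}\,\nT u$.
\item $\nT{u-P_Su}\le\max_{\tau'\le S}\nT{\Delta_{\tau'}u}$ and $\nT{\Sigma(u-P_Su)}\le S\nT u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $b'_0=b_0$ and $b'_i=b_i-b_{i-1}$ for $i\ge1$. Since $\sum_{i\ge1}|b'_i|=b_0-1\le1$, we have $\nT u\le\nT{b'*u}\le3\nT u$. Now use $b*u=b'*\Sigma u$ and $\Delta_\tau(b*u)=\tau\,b'*A_\tau u$.

(b) The constant part of $b$ contributes $\frac12\|(\Sigma u)_K\|^2+\frac12\|u\|_K^2$. Let $\tilde u$ equal $u$ up to time $K$ and zero afterwards. The kernel $(1-i/\tau)_+$ contributes at least
\[
\frac12\sum_{t,l\le K}\Big(1-\frac{|t-l|}\tau\Big)_+\langle u_t,u_l\rangle
=\frac\tau2\sum_{t\ge1}\|(A_\tau\tilde u)_t\|^2\ge\frac\tau2\|A_\tau u\|_K^2 .
\]

(c) With $y=A_\tau u$, we have $(A_{2\tau}u)_t=\frac12(y_t+y_{t-\tau})$ and $(A_\tau\Delta_\tau u)_t=y_t-y_{t-\tau}$. Sum the parallelogram identity over $t$.

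(d) Let $n_i$ be the $\ell^2$ norm of $u$ on the $i$th interval of length $S$, and let $n_0=0$. At time $iS$, the sequence $\Sigma(u-A_Du)$ is a combination of the last $D$ entries of $u$ with coefficients in $[0,1]$. Its norm there is at most $\sqrt Dn_i$. The mean of $u-A_Du$ on the $i$th interval thus has norm at most $\sqrt D(n_i+n_{i-1})/S$. Squaring and summing gives $\nT{P_S(u-A_Du)}\le2\sqrt{D/S}\nT u$.

(e) On an interval of length $S$ with mean $\bar u$, we have $\sum_t\|u_t-\bar u\|^2=\frac1S\sum_{l<t}\|u_t-u_l\|^2$. Grouping the terms by $t-l$ gives the first bound. The sequence $u-P_Su$ sums to zero on each interval, so its partial sums on the $i$th interval have norm at most $\sqrt Sn_i$. This gives the second bound.
\end{proof}

We next record the inequality satisfied by $H=\lambda G$. Let $\ell\ge1/\lambda$. If a pair of points has gain at most $1/(\lambda\ell)$, then $-\langle\Delta F,\Delta x\rangle\le\delta(1/(\lambda\ell))\|\Delta F\|\|\Delta x\|$. Otherwise, $-\langle\Delta F,\Delta x\rangle\le\lambda\ell\|\Delta F\|^2$. Together with \eqref{eq:inverse} and $\lambda\mu\ge1/N$, this gives
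\begin{equation}\label{eq:H}
\langle\Delta H,\Delta x\rangle\ge\frac{\|\Delta x\|^2}N
-\kappa^2\Big(\delta\big(\tfrac1{\lambda\ell}\big)\|\Delta H\|\|\Delta x\|+\ell\|\Delta H\|^2\Big).
\end{equation}

For $0\le j\le J$ and $1\le t\le T$, let $z$ be uniform on the cloud of the level-$j$ block containing $t$. Define
\[
g^j_t=\E H(z),\qquad r^j_t=(\E\|H(z)\|^2)^{1/2},\qquad s^j_t=(\E\|z-x_t\|^2)^{1/2}.
\]
These are finite averages, and the realization of the algorithm is fixed. Note that $g^0_t=H(x_t)$ and $s^0=0$. The \emph{size} of level $j$ is
\[
Y_j=\nT{r^j}+\frac{\nT{s^j}+X(S_{j+1})}{U_{j+1}},\qquad\text{where }X(S)=\max_{\tau\le S}\nT{\Delta_\tau x}.
\]
From now on, $\lesssim$ hides a factor that depends only on $\kappa$. In particular, it does not depend on $\chi$, $\sigma_0$ or $C_1$.

\begin{lemma}\label{lem:cloud}
Assume \eqref{eq:budget}, with $\chi$ small enough in terms of $\kappa$. For $1\le j\le J$, put $d^j=g^{j-1}-g^j+c^j$. Then
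\begin{align}
\nT{c^j}&\lesssim\varepsilon_jY_{j-1},& \nT{\Sigma d^j}&\lesssim T_jY_{j-1},\label{eq:cd}\\
\nT{r^j}&\lesssim\nT{P_{S_j}g^{j-1}}+\varepsilon_jY_{j-1},& \nT{s^j}&\lesssim T_jY_{j-1}+X(T_j).\label{eq:rs}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $j$ from $\sigma,\varepsilon,S,U,\Lambda$. Note that $U/\Lambda=\sigma^2$ and $\sigma\le\varepsilon\le\chi$.

Fix a sampled piece $I$. Over the points $z$ of its level-$(j-1)$ clouds, the operator \eqref{eq:project} has root mean square at most $2m_I$. Hence, with $w=(q_I-x_I)/\Lambda$,
\[
H(q_I)=g_I-w+\xi,\qquad\|\xi\|\le2\sigma m_I .
\]
The root mean square of $H(q_I)-H(z)$ is at most $V=3m_I+\|w\|$, and that of $z-x_I$ is at most $Um_I$. Since $q_I-z=\Lambda w-(z-x_I)$,
\[
\E_z\langle H(q_I)-H(z),q_I-z\rangle\le-\Lambda\|w\|^2+2\Lambda\sigma m_I\|w\|+VUm_I .
\]
By \eqref{eq:H} with $\ell=U\ge T_{j-1}$, the left side is at least $-\kappa^2\big(\varepsilon V(\Lambda\|w\|+Um_I)+UV^2\big)$. Dividing by $\Lambda$ gives $\|w\|^2\lesssim\varepsilon V\|w\|+\varepsilon^2V^2$. Thus $\|w\|\lesssim\varepsilon(3m_I+\|w\|)$, and for small $\chi$ we get $\|w\|\lesssim\varepsilon m_I$. Consequently,
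\begin{equation}\label{eq:near}
\|H(q_I)-g_I\|\lesssim\varepsilon m_I,\qquad\|q_I-x_I\|\lesssim\Lambda m_I\le T_jm_I .
\end{equation}

By Lemma \ref{lem:seq}(e), the sum over all pieces of all level-$j$ blocks satisfies
\[
\sum_ISm_I^2\le\nT{r^{j-1}}^2+U^{-2}\big(\nT{s^{j-1}}+X(S)\big)^2\le Y_{j-1}^2 .
\]
Let $\hat c=g^j-P_{T_j}g^{j-1}$. On a block $B$ it equals $\hat\E H(q_I)-\E_Ig_I$. By \eqref{eq:tests} and \eqref{eq:near}, for $t\in B$,
\begin{gather*}
\|\hat c_t\|^2\lesssim\varepsilon^2\E_Im_I^2,\qquad
(r_t^j)^2\lesssim\E_I\|g_I\|^2+\varepsilon^2\E_Im_I^2,\\
(s^j_t)^2\lesssim T_j^2\,\E_Im_I^2+\E_I\|x_I-x_B\|^2+\|x_t-x_B\|^2 .
\end{gather*}
Sum these over $t$. By Jensen's inequality and Lemma \ref{lem:seq}(e), each of the last two terms sums to at most $X(T_j)^2$. This proves \eqref{eq:rs} and $\nT{\hat c}\lesssim\varepsilon Y_{j-1}$.

The sequence $c^j$ is $\hat c$ delayed by $T_j$ steps, which gives the first bound in \eqref{eq:cd}. It also gives
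\[
\Sigma d^j=\Sigma(g^{j-1}-P_{T_j}g^{j-1})-T_jA_{T_j}\hat c,
\]
so the second bound follows from Lemma \ref{lem:seq}(e).
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:prop}
\begin{proof}
Steps 1--4 show that, under \eqref{eq:budget}, the construction is a $\lambda N$-solver. We argue by induction on $N$. Condition \eqref{eq:budget} passes to smaller $N$, so the $\lambda\Lambda_j$-solvers are valid. Step 5 bounds the cost, and Step 6 verifies \eqref{eq:budget}.

\medskip\noindent\textbf{Step 1: Choice of a level.}
Let $M\ge2$ be a constant to be chosen, and suppose that $\sigma_0\le1/(2M)$. The factors hidden in $\lesssim$ will not depend on $M$. Let $j\in\{0,\dots,J\}$ maximize $M^jY_j$, and put $\gamma=\|H(x_0)\|$. We shall prove that
\begin{equation}\label{eq:goal}
Y_j\le C_2\sqrt N\gamma
\end{equation}
for some $C_2\ge1$ depending only on $\kappa$. We may assume that $Y_j\ge\sqrt N\gamma$.

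Put $j'=\max\{j-1,0\}$, $g=g^{j'}$ and $Z=M^2Y_j$. By the choice of $j$, we have $Y_i\le M^{j'-1-i}Z$ for all $i$. Since $T_i\ge2MT_{i-1}$, it follows that
\begin{equation}\label{eq:sums}
\sum_{i\ge j'}Y_i\le Z,\qquad\sum_{i\ge0}Y_i\le T_{j'}Z,\qquad\sum_{i=1}^{j'}T_iY_{i-1}\le2T_{j'}Z .
\end{equation}

\medskip\noindent\textbf{Step 2: At long lags the path is driven by $g$.}
Let $c=\sum_ic^i$. By \eqref{eq:rampart}, the equation solved at step $t$ has residual
\[
e_{t-1}+b_0\big(H(x_{t-1})+c_t\big)+\sum_{i\ge1}(b_i-b_{i-1})v_{t-i}
\]
at its starting point $x_{t-1}$. The solver calls reduce its norm by the factor $\sigma_0\le1/2$. By \eqref{eq:cd} and \eqref{eq:sums},
\[
\nT e\lesssim\sigma_0\big(\gamma+\nT{g^0}+\nT c\big)\lesssim\sigma_0T_{j'}Z\le T_{j-1}Z .
\]
The definition of $d^i$ gives $v=g+\sum_{i\le j'}d^i+\sum_{i>j'}c^i$. Therefore
\[
x=-b*g+f,\qquad f=e-\sum_{i=1}^{j'}b*d^i-\sum_{i>j'}b*c^i .
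\]
The $\varepsilon_i$ are nonincreasing, so Lemma \ref{lem:seq}(a), \eqref{eq:cd} and \eqref{eq:sums} give $\nT{\Delta_\tau f}\lesssim(T_{j-1}+\varepsilon_j\tau)Z$ for all $\tau$. As $T_{j-1}=\sigma_jD_j$, we obtain
\begin{equation}\label{eq:path}
\nT{\Delta_\tau f}\lesssim\varepsilon_j\tau Z\quad(\tau\ge D_j),\qquad X(\tau)\lesssim\tau Z\quad(\tau\ge T_{j'}).
\end{equation}
By \eqref{eq:rs} and $s^0=0$, it follows that
\begin{equation}\label{eq:spread}
\nT{s^{j'}}\lesssim T_{j-1}Z,\qquad\nT{s^j}\lesssim T_jZ .
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison of clouds at lag $\tau$.}
Let $\tau$ be a power of two with $D_j\le\tau\le N$. For each $t$, let $z$ and $z'$ be independent and uniform on the level-$j'$ clouds at times $t$ and $t-\tau$. If $t\le\tau$, take $z'=x_0$. Then
\[
\E[H(z)-H(z')]=(\Delta_\tau g)_t-\mathbf 1_{t\le\tau}H(x_0).
\]
The root mean squares of $H(z)-H(z')$ and of $z-z'-(\Delta_\tau x)_t$ are at most
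\[
\alpha_t=r^{j'}_t+r^{j'}_{t-\tau}+\gamma\mathbf 1_{t\le\tau}
\qquad\text{and}\qquad\beta_t=s^{j'}_t+s^{j'}_{t-\tau},
\]
respectively. Here $\nT\alpha\le3Z$, and $\nT\beta\lesssim\varepsilon_j\tau Z$ by \eqref{eq:spread}. Average \eqref{eq:H} over $(z,z')$, with $\ell=T_{j-1}\le\varepsilon_j\tau$. This gives
\begin{align*}
\langle(\Delta_\tau g)_t,(\Delta_\tau x)_t\rangle\ge{}&
\frac{\|(\Delta_\tau x)_t\|^2}{2N}-\frac{\beta_t^2}N-\alpha_t\beta_t-\gamma\mathbf 1_{t\le\tau}\|(\Delta_\tau x)_t\|\\
&-\kappa^2\varepsilon_j\Big(\alpha_t\big(\|(\Delta_\tau x)_t\|+\beta_t\big)+\tau\alpha_t^2\Big).
\end{align*}
Sum over $t\le K$ and substitute $x=-b*g+f$ on the left. By the Cauchy--Schwarz inequality and \eqref{eq:path}, for every $K\le T$,
\begin{equation}\label{eq:energy}
\langle\Delta_\tau g,b*\Delta_\tau g\rangle_K+\frac{\|\Delta_\tau x\|_K^2}{2N}\lesssim\tau\mathcal E_\tau,
\qquad\text{where }\mathcal E_\tau=\varepsilon_jZ^2+\sqrt\tau\,\gamma Z .
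\end{equation}
For $\tau<N$, Lemma \ref{lem:seq}(b) and the identity $\Sigma\Delta_\tau g=\tau A_\tau g$ now give
\[
\tau\max_{K\le T}\|(A_\tau g)_K\|^2\lesssim\mathcal E_\tau,\qquad a_\tau\nT{A_\tau\Delta_\tau g}^2\lesssim\mathcal E_\tau .
\]
Since $a_\tau\le1$, Lemma \ref{lem:seq}(c) yields $\nT{A_\tau g}^2-\nT{A_{2\tau}g}^2\lesssim\mathcal E_\tau/a_\tau$.

Let $\tau_*=\min\{D_{j+2},N\}$, and sum this over the powers of two in $[D_j,\tau_*)$. There are at most $W_j$ of them. By \eqref{eq:weights}, over this range $\sum\varepsilon_j/a_\tau\le2\chi$ and $\sum\sqrt\tau/a_\tau\le72\sqrt N$. Hence
\begin{equation}\label{eq:band}
\nT{A_{D_j}g}^2\lesssim\nT{A_{\tau_*}g}^2+\chi Z^2+\sqrt N\gamma Z .
\end{equation}

\medskip\noindent\textbf{Step 4: Closing the estimate.}
Suppose first that $\tau_*=N$. Lemma \ref{lem:seq}(a) gives $N\nT{A_Ng}\le\nT{\Delta_Nx}+\nT{\Delta_Nf}$. The first term of \eqref{eq:energy} is nonnegative by Lemma \ref{lem:seq}(b), so $\nT{\Delta_Nx}^2\lesssim N^2\mathcal E_N$. With \eqref{eq:path}, this gives
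\[
\nT{A_{\tau_*}g}^2\lesssim\chi Z^2+\sqrt N\gamma Z .
\]
Otherwise $\tau_*=D_{j+2}<N$, and then $j+1\le J$. We have $g-g^{j+1}=\sum_{i=j'+1}^{j+1}(d^i-c^i)$. For these $i$, \eqref{eq:cd} gives $\nT{c^i}\lesssim\chi Z$ and
\[
\nT{A_{\tau_*}d^i}\le\frac2{\tau_*}\nT{\Sigma d^i}\lesssim\frac{T_{j+1}}{D_{j+2}}Z\le\chi Z .
\]
By the choice of $j$, $\nT{g^{j+1}}\le Y_{j+1}\le Y_j/M$. In this case, therefore,
\[
\nT{A_{\tau_*}g}\lesssim Y_j/M+\chi Z .
\]

It remains to bound $Y_j$ by the left side of \eqref{eq:band}. If $j=0$, then $\nT{r^j}=\nT{A_{D_j}g}$. If $j\ge1$, then \eqref{eq:rs} and Lemma \ref{lem:seq}(d), with $D_j/S_j=\sigma_j$, give $\nT{r^j}\lesssim\nT{A_{D_j}g}+\sqrt\chi Z$. By \eqref{eq:path} and \eqref{eq:spread}, the other term of $Y_j$ is $\lesssim\sigma_{j+1}Z\le\chi Z$. Combining these bounds with $Z=M^2Y_j$, we find
\[
Y_j^2\le C_*\Big(M^{-2}Y_j^2+\chi M^4Y_j^2+M^2\sqrt N\gamma Y_j\Big),
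\]
where $C_*\ge1$ depends only on $\kappa$.

We now fix the constants in order. Let $M=2\sqrt{C_*}$ and $C_2=2C_*M^2$. Let $C_1\ge4C_2^2$ be a power of two. Take $\chi$ small enough for Lemma \ref{lem:cloud}, with $C_*M^4\chi\le\frac14$ and $C_1\chi\le\frac12$. Finally, take a power of two $\sigma_0\le1/(2M)$ so small that
\begin{equation}\label{eq:floor}
\sum_{i\ge0}\sigma_iW_i^2\le\chi/2 .
\end{equation}
This is possible because $\sigma_0/(4(i+1)^2)\le\sigma_i\le\sigma_0/(i+1)^2$ and $W_i\le19\log_2(1/\sigma_{i+2})$.

With these choices \eqref{eq:goal} follows. Some point $z$ of a level-$j$ cloud therefore satisfies $\|H(z)\|^2\le Y_j^2/T\le\gamma^2/4$. The construction is thus a $\lambda N$-solver.

\medskip\noindent\textbf{Step 5: Cost.}
Let $C_3=2C_1\log_2(1/\sigma_0)$. We show by induction on $N$ that at most $C_3N$ calls to the $2\lambda$-solver are made. All evaluations of $F$ occur inside these calls. A block of level $j\ge1$ requires at most
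\[
\sigma_j^{-2}\log_2(1/\sigma_j)\,C_3\Lambda_j\le C_3\sigma_jT_j
\]
calls. The total is therefore at most
\[
C_1N\Big(\log_2(1/\sigma_0)+C_3\sum_{j\ge1}\sigma_j\Big)\le\tfrac12C_3N+C_1\chi C_3N\le C_3N .
\]

\medskip\noindent\textbf{Step 6: Verification of \eqref{eq:budget}.}
Take $\lambda=2^m/\sigma_0$ and $N=2^n$, and write $\delta_i=\delta(2^{-m-i})$. From here on $\sigma_0$ is fixed, and $C',C''$ denote constants that depend only on $\kappa$. The $\delta_i$ are nonincreasing and $\sum_{i\le n}\delta_i\le c_0\le1$, so $\delta_i\le1/(i+1)$ for $i\le n$. Hence
\[
\sum_{i=0}^n\delta_i\log(i+2)\le\sum_{i=m}^{m+n}\omega(2^{-i})\le c_0 .
\]
Put $i_j=\log_2(T_j/\sigma_0)$, so that $\varepsilon_j=\sigma_j+\delta_{i_{j-1}}$. For $1\le j\le J$, the integer intervals $(i_{j-2},i_{j-1}]$ are disjoint. The $j$th one lies in $[j,n]$ and has at least $\log_2(1/\sigma_{j-1})\ge W_j/C'$ elements. Moreover $W_j\le C'\log(j+2)$. Thus
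\[
\sum_{j=0}^J\delta_{i_{j-1}}W_j^2\le\delta_0W_0^2+C'^2\sum_{i=1}^n\delta_i\log(i+2)\le C''c_0 .
\]
For $c_0$ small enough, this bound and \eqref{eq:floor} give \eqref{eq:budget}. Lemma \ref{lem:double}, used $\log_2(2/\sigma_0)$ times, turns the given $2^m$-solver into a $2\lambda$-solver whose cost is a constant multiple of $Q$. Since $\lambda N\ge2^{m+n}$, Step 5 completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Below, $C$ depends only on $\kappa$ and may change from line to line. We first assemble a $2^n$-solver. Start from the $1$-solver of Lemma \ref{lem:double}. Suppose that a $2^m$-solver with $m<n$ has been built. Let $m'$ be the least index in $(m,n]$ with $\sum_{i=m}^{m'}\omega(2^{-i})>c_0$, or let $m'=n$ if there is none. If $m'-1>m$, pass from $m$ to $m'-1$ by Proposition \ref{prop:main}. Then pass to $m'$ by Lemma \ref{lem:double}. This round multiplies the cost by at most $C2^{m'-m}$.

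Each index belongs to at most two of the intervals $[m,m']$. The number of rounds is thus at most $1+2c_0^{-1}\sum_{i=0}^n\omega(2^{-i})$. Put $\Omega(u)=\int_{1/u}^1\omega(r)\,dr/r$. As $\omega$ is nondecreasing, $\sum_{i=0}^n\omega(2^{-i})\le1+\Omega(2^n)/\log2$. The $2^n$-solver therefore has cost at most $C2^ne^{C\Omega(2^n)}$. Summing a geometric series, the total cost of stages $1,\dots,n$ obeys a bound of the same form.

Let $R=\|\theta_0-\theta^*\|$. We claim that $\|G_i(\theta_i)\|\le2^{-i}R$ for all $i\ge0$. For $i=0$ this is the Lipschitz bound. Suppose that it holds for $i$. Since $\|G_i(\theta^*)\|=2^{-i}R$, \eqref{eq:inverse} gives
\begin{equation}\label{eq:stage}
\|F(\theta_i)\|\le\kappa\|G_i(\theta_i)-G_i(\theta^*)\|\le2\kappa\,2^{-i}R .
\end{equation}
As $G_{i+1}=\frac12(G_i+F)$, we get $\|G_{i+1}(\theta_i)\|\le3\kappa\,2^{-i-1}R$. The next stage removes the factor $3\kappa$, which proves the claim.

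Now let $\hat\theta_k=\theta_i$. Stage $i+1$ is unfinished, so $k\le C2^{i+1}e^{C\Omega(2^{i+1})}$. If $2^{i+1}\le k$, this gives $2^{-i}\le2Ce^{C\Omega(k)}/k$. Otherwise $2^{-i}<2/k$. In both cases \eqref{eq:stage} gives the theorem, once the factor $L$ is restored.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
By scaling and translation, assume that $L=R=1$ and $\theta_0=0$. The hypotheses on $\delta$ give
\begin{equation}\label{eq:reg}
\delta(t)\le\delta(r)\max\{1,\sqrt{t/r}\}\qquad\text{for }r,t\in(0,1].
\end{equation}

\noindent\textbf{Step 1: An admissible spectrum.}
Let $h$ be the power of two with $\frac1{4(k+1)}<h\le\frac1{2(k+1)}$. Let $t$ range over the powers of two in $[h,1]$. Using principal powers, define
\[
E(s)=\prod_t\Big(\frac{s+2t}{s+t}\Big)^{\delta(t)/96},\qquad
\Psi(w)=-\frac{(1-w)E(1-w)}{16w},\qquad\mu=-\Psi(1-h),
\]
and put $\zeta=\Psi+\mu$. The function $E$ is holomorphic for $\operatorname{Re}s>-h$. For $\operatorname{Re}s\ge0$, each fraction has absolute value at least $1$, and their product telescopes. Hence $1\le|E(s)|\le|s+2|/|s+h|$. At $s=h$ each fraction is at least $3/2$, and $\sum_t\delta(t)\ge\int_{1/k}^1\delta(r)\,dr/r$. Therefore
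\begin{equation}\label{eq:mu}
\frac14\ge\mu\ge\frac1{128k}\exp\Big(\frac{\log(3/2)}{96}\int_{1/k}^1\delta(r)\frac{dr}r\Big).
\end{equation}

Let $|w|=1$ and $s=1-w$. Then $\operatorname{Re}s\ge0$ and $\Psi=\bar sE(s)/16$, so $|s|/16\le|\Psi|\le1/4$. For $s\ne0$,
\[
\Big|\arg\frac{s+2t}{s+t}\Big|\le\frac{t|s|}{|s|^2+2t^2}\le\min\Big\{\frac t{|s|},\frac{|s|}t\Big\},
\qquad\delta(t)\le4\delta(|\Psi|)\max\Big\{1,\sqrt{t/|s|}\Big\},
\]
where the second bound comes from \eqref{eq:reg}. Summing two geometric series gives $|\arg E(s)|\le\delta(|\Psi|)/4$. Thus $-\operatorname{Re}\Psi\le|\Psi|\delta(|\Psi|)/4$, which also holds for $s=0$. In particular $|\zeta|^2\ge|\Psi|^2+\mu^2-|\Psi|\mu/2$. With \eqref{eq:reg}, we conclude that on the unit circle
\begin{equation}\label{eq:zeta}
\tfrac9{10}\max\{|\Psi|,\mu\}\le|\zeta|\le\tfrac12,\qquad-\operatorname{Re}\zeta\le\tfrac12|\zeta|\,\delta(|\zeta|).
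\end{equation}

Let $B$ be any complex diagonal matrix whose entries $\zeta_l$ are such values, regarded as a real linear map. For a unit vector $x$ and $r=\|Bx\|$, \eqref{eq:reg} and \eqref{eq:zeta} give
\[
-\langle Bx,x\rangle\le\frac{\delta(r)}2\sum_l|x_l|^2|\zeta_l|\Big(1+\frac{|\zeta_l|}r\Big)\le r\,\delta(r).
\]
So $B$ satisfies Assumption \ref{ass:main} with $L=1$, and so do its translates and orthogonal conjugates.

\medskip\noindent\textbf{Step 2: Polynomials.}
Let $P$ be a real polynomial of degree at most $k+1$ with $P(0)=1$. The function $w^{k+1}P(\zeta(w))$ is holomorphic near the closed unit disc. At $w=1-h$ it equals $(1-h)^{k+1}\ge\frac12$. Let $\nu$ be the Poisson measure of the point $1-h$ on the unit circle. The Poisson formula, the Cauchy--Schwarz inequality and \eqref{eq:zeta} give
\begin{equation}\label{eq:poly}
\int|\zeta P(\zeta)|^2\,d\nu\ge\mu^2/5 .
\end{equation}
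The left side depends on $\nu$ only through finitely many moments, which are the same for all $P$. By Carath\'eodory's theorem, we may replace $\nu$ by a finitely supported probability measure on the circle. Let its weights be $\nu_1,\dots,\nu_m$, and let $\zeta_1,\dots,\zeta_m$ be the values of $\zeta$ at its atoms.

\medskip\noindent\textbf{Step 3: Arbitrary algorithms.}
Let $D=8m(k+1)$ and identify $\R^p$ with $(\C^D)^m$. Let $B$ multiply the $l$th block by $\zeta_l$. Fix a unit vector $u\in\C^D$, and let $x^*$ have blocks $\sqrt{\nu_l}\,u$. For a Haar-distributed real orthogonal matrix $O$, put
\[
F(\theta)=OB(O^\top\theta-x^*).
\]
This operator is admissible by Step 1, and its zero $Ox^*$ has norm one.

Fix the internal randomness of the algorithm. Let $\theta_1,\dots,\theta_k$ be its queries and $\theta_{k+1}$ its output. First reveal $OBx^*$. At step $i$, reveal $x_i=O^\top\theta_i$ and then $OBx_i$. These vectors determine all the answers. Each of them is the image under $O$ or $O^\top$ of a vector determined by the earlier ones. By invariance of Haar measure, $O$ therefore remains conditionally uniform among the orthogonal maps consistent with what has been revealed.

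Let $V_i$ be the real span of $Bx^*,x_1,Bx_1,\dots,x_i,Bx_i$. After step $i$, the revealed information is the restriction of $O$ to $V_i$. The component of $x_{i+1}$ orthogonal to $V_i$, if nonzero, thus has a conditionally uniform direction in $V_i^\perp$. We may realize this direction by projecting a fresh standard Gaussian vector $\xi_{i+1}$ onto $V_i^\perp$. Then $x_{i+1}\in V_i+\R\xi_{i+1}$.

Let $\mathcal W_l\subset\C^D$ be the complex span of the $l$th blocks of $\xi_1,\dots,\xi_{k+1}$. The space $\mathcal W=\bigoplus_l\mathcal W_l$ is $B$-invariant. By induction, $V_i\subset\operatorname{span}_\R\{Bx^*,\dots,B^{i+1}x^*\}+\mathcal W$. Hence $B(x^*-x_{k+1})\in BP(B)x^*+\mathcal W$ for some $P$ as in Step 2. It follows that
\[
\|F(\theta_{k+1})\|^2\ge\sum_l\nu_l|\zeta_lP(\zeta_l)|^2\operatorname{dist}(u,\mathcal W_l)^2 .
\]
The squared norm of the projection of $u$ onto $\mathcal W_l$ has mean $(k+1)/D$. By Markov's inequality and a union bound, all $m$ squared distances are at least $\frac12$ with probability at least $\frac34$. On this event, \eqref{eq:poly} gives $\|F(\theta_{k+1})\|^2\ge\mu^2/10$.

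Averaging over the internal randomness shows that some fixed $O$ forces this bound with probability at least $\frac34$. The theorem now follows from \eqref{eq:mu}.
\end{proof}

\end{document}
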